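# The Exact Number of Surrogate Variables Needed to Identify Total Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ unobserved variables of variance one are related by a directed acyclic graph $H$ with $e$ arrows and no isolated vertex. They are part of a linear Gaussian structural equation model whose path diagram is known and, outside $H$, may be chosen freely. We prove that the least number of surrogate variables (observed descendants) with which all their total effects on one another are generically identifiable up to sign is exactly

$$\max\left\{\Delta^+,\ \left\lceil \frac{1+\sqrt{8k+1}}{2}\right\rceil\right\},$$

where $\Delta^+$ is the largest out-degree of $H$. The lower bound holds however many covariates are observed. For every limit $s$ on the number of surrogates at or above this threshold, we also determine the least total number of observed variables within an absolute constant factor. It is of order $\Delta+\sqrt e+e/s$, where $\Delta$ is the largest in- or out-degree.

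## 1 INTRODUCTION

### 1.1 BACKGROUND

When a treatment or a response cannot be measured, its total effect must be recovered from other variables. These are of two kinds. *Surrogates* are affected by the unobserved variables of interest, and *covariates*, such as instruments and background factors, are not. This paper determines how many surrogates are indispensable, and how far covariates can replace the rest.

Kuroki, Cai and Motogaito (2005) gave graphical conditions under which the square of a total effect is identifiable in a standardized linear Gaussian model. Their basic diagrams use two surrogates for one unobserved variable and four for two. They suggested an extension to several unobserved variables.

Models with one hidden variable are studied further by Stanghellini and Wermuth (2005) and Leung, Drton and Hara (2016). For several hidden variables, the indicator rules of Bollen (1989) and the conditions of Dong et al. (2024) rely on pure children, that is, children reserved for particular hidden variables. Sturma and Drton (2025) allow any hidden structure, identify effects between observed variables, and reduce the remaining problem to a measurement model.

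The two standard necessary conditions say little about the number of surrogates. The rule that covariances must be at least as numerous as parameters (Bollen, 1989) can always be met by adding covariates. The rule that each hidden variable must emit two paths (Bollen and Davis, 2009) can be met for any $k$ with two shared surrogates. Moreover, both rules concern all the parameters, whereas total effects may be identifiable when other parameters are not.

We give four necessary inequalities for the total effects alone (Theorem 1). They allow arbitrary covariates, mediators and unobserved confounders. Two of them involve only the number of surrogates, and a construction shows that these two give the exact minimum for every $H$ (Theorem 2). A second construction uses the optimal order of observed variables, even when the number of surrogates is at its minimum (Theorem 3 and Corollary 1). To our knowledge, neither the minimum nor this trade-off has been determined before.

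### 1.2 PROBLEM DESCRIPTION

In the two diagrams of Fig.1, the treatment $Y_1$ and the response $Y_2$ are unobserved.

```
(a)   Z                          (b)   Z1      Z2
      ↓                                ↓       ↓
      Y1 ───→ Y2 ───→ U3               Y1 ───→ Y2 ───→ U2
      ↓       ↓                          ↘    ↙
      U1      U2                           U1
```

Fig.1: Three surrogates and two surrogates

In (a), a classical calculation with correlations gives

$$\tau_{y_2y_1}^2=\frac{\rho_{zu_2}\,\rho_{u_1u_3}}{\rho_{zu_1}\,\rho_{u_2u_3}}.$$

Diagram (b) has only two surrogates, and it passes both standard necessary conditions. Theorem 1 shows that the effect is nevertheless not identifiable in (b), or in any other diagram with two surrogates.

On the other hand, Theorem 2 shows that three suitably connected surrogates, together with covariates, serve any graph on three unobserved variables. Four surrogates serve any graph on six with out-degrees at most four. In general, the number of unobserved variables that can be served grows quadratically with the number of surrogates.

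## 2 PRELIMINARIES

### 2.1 PATH DIAGRAMS AND IDENTIFIABILITY

A path diagram is a directed acyclic graph $G=(V,E)$ with the equations

$$X_v=\sum_{p\in \mathrm{pa}(v)}\alpha_{vp}X_p+\epsilon_v\qquad(v\in V),$$

where the errors $\epsilon_v\sim N(0,\omega_v)$ are independent. The parameter is $\theta=(\alpha,\omega)\in\mathbb R^E\times(0,\infty)^V$. Some vertices are observed, and confounders appear as unobserved vertices. We fix a topological order, and write $[s]=\{1,\dots,s\}$. A prime denotes transposition.

Let $t_{wv}$ be the sum, over directed paths from $v$ to $w$, of the products of their coefficients, with $t_{vv}=1$. Then

$$X_w=\sum_v t_{wv}\epsilon_v,\qquad \sigma_{wz}=\mathrm{cov}(X_w,X_z)=\sum_v\omega_vt_{wv}t_{zv}.\tag{1}$$

As in Kuroki et al. (2005), effects refer to variables scaled to variance one. Thus the *total effect* of $v$ on $w$ is

$$\tau_{wv}=t_{wv}\sqrt{\sigma_{vv}/\sigma_{ww}}.$$

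*Rescaling* a variable means multiplying it by a nonzero constant and adjusting the parameters accordingly. This preserves every $\tau_{wv}^2$. Since an unobserved variable can be rescaled by $-1$, signs cannot be identified.

**DEFINITION 1 (IDENTIFIABILITY)**

Two parameter values are *equivalent* if they give the observed variables the same covariance matrix. A family of total effects is *identifiable up to sign* if, for almost every $\theta$, the square of each is constant over all parameters equivalent to $\theta$. It is *finitely identifiable* if, for almost every $\theta$, each takes finitely many values there. □

We allow zero coefficients. Excluding them changes none of the results, since the lower bounds use only parameters arbitrarily close to $\theta$.

Throughout, $H$ is a directed acyclic graph on a set $L$ of $k\ge2$ vertices, with $e$ arrows and no isolated vertex. In particular $k\le 2e$. In $H$, vertex $i$ has children $\mathrm{ch}(i)$, out-degree $d_i^+$, in-degree $d_i^-$ and degree $d_i=d_i^++d_i^-$. We write $\mathrm{ch}(P)=\bigcup_{i\in P}\mathrm{ch}(i)$. Put $\Delta^\pm=\max_i d_i^\pm$ and

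$$s(H)=\min\left\{s:\ s\ge\Delta^+,\ \binom s2\ge k\right\}=\max\left\{\Delta^+,\left\lceil \frac{1+\sqrt{8k+1}}{2}\right\rceil\right\}.$$

**DEFINITION 2 (EXTENSION)**

An *extension* of $H$ is a path diagram in which the vertices of $L$ are unobserved and induce $H$. Its observed descendants of $L$ are *surrogates*, and its other observed vertices are *covariates*. It *identifies* $H$ if all total effects between vertices of $L$ are identifiable up to sign. □

### 2.2 DESIGNS

Our constructions use extensions of a special form. Write $Y_i$ for the variable at $i\in L$, and let $s\ge s(H)$.

**DEFINITION 3 (DESIGN)**

A *design* adds to $H$ observed sinks $U_1,\dots,U_s$ and observed sources $Z_g$. There is an arrow $Y_i\to U_a$ for each $a$ in a set $M_i\subseteq[s]$, and an arrow $Z_g\to Y_i$ for each $i$ in a set $P_g\subseteq L$. Each vertex of $L$ is declared *heavy* or *light*, and the following must hold.

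1. If $i$ is heavy, then $M_i=\{d_i^++1,\dots,s\}$.
2. If a light vertex $c$ is the $j$th child in $H$ of a heavy vertex, then $j\in M_c$.
3. There are distinct two-element sets $\pi_i\subseteq[s]$ $(i\in L)$ such that $\pi_i\subseteq M_i$ for every light $i$. □

A sink without parents is independent of all other variables and can be deleted at the end.

Let $\boldsymbol u_1,\dots,\boldsymbol u_s$ be the unit vectors of $\mathbb R^s$. Let $\boldsymbol\lambda_i=(\lambda_{ai})_a$, supported on $M_i$, contain the coefficients of the arrows $Y_i\to U_a$. Let $\gamma_{ig}$ be the coefficient of $Z_g\to Y_i$, and let $\psi_a$ be the error variance of $U_a$. The vectors $\boldsymbol t_i\in\mathbb R^s$ of path sums from $Y_i$ to the sinks are determined recursively by

$$\boldsymbol t_i=\boldsymbol\lambda_i+\sum_{c\in\mathrm{ch}(i)}\alpha_{ci}\boldsymbol t_c.\tag{2}$$

Regressing the sinks on the sources shows that knowing the observed covariance matrix is the same as knowing

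$$\mathrm{var}(Z_g),\qquad \boldsymbol r_g=\sum_{i\in P_g}\gamma_{ig}\boldsymbol t_i,\qquad \Sigma_{uu\cdot z}=\sum_{i\in L}\omega_i\boldsymbol t_i\boldsymbol t_i'+\sum_{a=1}^s\psi_a\boldsymbol u_a\boldsymbol u_a'.\tag{3}$$

We use three conditions.

- **(A)** For each $i$, the vectors $\boldsymbol t_c$ $(c\in\mathrm{ch}(i))$ and $\boldsymbol u_a$ $(a\in M_i)$ are linearly independent.
- **(B)** The $k+s$ matrices $\boldsymbol t_i\boldsymbol t_i'$ and $\boldsymbol u_a\boldsymbol u_a'$ are linearly independent.
- **(C)** For each $g$, the vectors $\boldsymbol t_i$ $(i\in P_g)$ are linearly independent.

### 2.3 LEMMAS

**LEMMA 1**

Suppose that a parameter $\theta$ of a design satisfies (A), (B) and (C). Suppose that $\tilde\theta$ is equivalent to $\theta$ and that each $\tilde{\boldsymbol t}_i$ is a nonzero multiple of $\boldsymbol t_i$. Then $\tilde\theta$ arises from $\theta$ by rescaling the $Y_i$. □

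*Proof.* Multiplying $Y_i$ by $\kappa$ divides $\boldsymbol t_i$ by $\kappa$ and preserves the other vectors $\boldsymbol t_j$. We may therefore assume that $\tilde{\boldsymbol t}_i=\boldsymbol t_i$ for all $i$. By (2) and (A), the coefficients $\alpha_{ci}$ and $\lambda_{ai}$ agree. By (3), (B) and (C), so do all remaining parameters. Q.E.D.

A *test configuration* is a tuple $(\boldsymbol t_i)_{i\in L}$ of vectors in $\mathbb R^s$ in which $\boldsymbol t_i$ is supported on $M_i$ for every light $i$. The vectors at heavy vertices are unrestricted.

**LEMMA 2**

Take finitely many polynomials in $(\boldsymbol t_i)$, each nonzero at some test configuration. There are coefficients, with $\alpha_{ci}=0$ for all light $i$, for which these polynomials are all nonzero, (B) holds, and (A) holds at every heavy vertex. Consequently, the last three properties hold for almost every $\theta$. □

*Proof.* Linear independence is witnessed by a nonzero minor. For a heavy $i$ with children $c_1,c_2,\dots$, condition (A) holds at a test configuration with $\boldsymbol t_{c_j}=\boldsymbol u_j$. Condition (B) holds at $\boldsymbol t_i=\sum_{a\in\pi_i}\boldsymbol u_a$, since each off-diagonal position then occurs in at most one matrix.

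The test configurations form a vector space. Hence one of them makes all these minors and all the given polynomials nonzero simultaneously. We realize it as follows. For light $i$, put $\boldsymbol\lambda_i=\boldsymbol t_i$ and $\alpha_{ci}=0$. For heavy $i$, the $s$ vectors in (A) form a basis, and we take the coefficients of $\boldsymbol t_i$ in that basis. Then (2) holds.

The last assertion follows because the $\boldsymbol t_i$ are polynomials in the coefficients. Q.E.D.

The next fact is standard; see Leung et al. (2016, Lemma 1.1 of the arXiv version).

**LEMMA 3**

Let $f$ be a polynomial map on an open set $O\subseteq\mathbb R^N$ whose differential is injective at some point. Then $\{\tilde x\in O:f(\tilde x)=f(x)\}$ is finite for almost every $x\in O$. □

A set $F$ is *matched* in a list of sets if its elements can be assigned to distinct entries of the list that contain them. The last lemma adapts the usual union bound for cuckoo hashing (Fotakis et al., 2005) to proper colourings.

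**LEMMA 4**

Let $D\ge2$ be an integer. Take a directed acyclic graph with in-degrees at most $D$, and a family $\mathcal F$ of at most $D^2$ vertex sets, each of size at most $D$. There are three proper vertex colourings, each with $11D$ available colours, such that every $F\in\mathcal F$ is matched in the list of all $33D$ colour classes. □

*Proof.* Make three independent runs through the vertices in topological order. In each run, give each vertex a uniformly random colour not used by its parents. There are always at least $10D$ choices.

If $F$ is not matched, Hall's theorem gives a set $T\subseteq F$ of size $\ell\ge2$ that meets fewer than $\ell$ classes. At least $2\ell$ of the $3\ell$ choices for $T$ then repeat a colour given to an earlier member of $T$ in the same run. Conditionally on the past, each choice is such a repeat with probability at most $\ell/(10D)$. The probability of failure is therefore at most

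$$D^2\sum_{\ell=2}^D\left(\frac{3D}{\ell}\right)^{\ell}2^{3\ell}\left(\frac{\ell}{10D}\right)^{2\ell}\le D^2\sum_{\ell=2}^D\left(\frac{\ell}{4D}\right)^{\ell}\le\sum_{\ell\ge2}\frac{\ell^2}{4^\ell}<1.$$

Q.E.D.

## 3 BOUNDS ON THE NUMBER OF SURROGATES

We begin with the lower bounds. They apply to every extension, whether or not it is a design.

**THEOREM 1**

Let $G$ be an extension of $H$ with $s$ surrogates and $m$ covariates. If the total effects $\tau_{wv}$ for the arrows $v\to w$ of $H$ are finitely identifiable, then

$$\text{(i) }\binom s2\ge k,\qquad\text{(ii) }s\ge\Delta^+,\qquad\text{(iii) }s+m\ge\Delta^-,\qquad\text{(iv) }\binom s2+sm\ge e.\qquad\square$$

**PROOF OF THEOREM 1**

Let $S$ be the set of surrogates, and put $\boldsymbol t_v=(t_{av})_{a\in S}$. No covariate is a descendant of $L\cup S$. We assume in turn that each inequality fails. For almost every $\theta$, we then find a curve of equivalent parameters along which one of the effects varies.

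(i) If $k>\binom s2$, then $|L\cup S|$ exceeds the dimension $\binom{s+1}2$ of the symmetric $s\times s$ matrices. Working over the field $\mathbb R(\alpha)$ and clearing denominators, we obtain polynomials $x_v(\alpha)$, not all zero, with

$$\sum_{v\in L\cup S}x_v\boldsymbol t_v\boldsymbol t_v'=0.\tag{4}$$

Replace $\omega_v$ by $\omega_v+\eta x_v$ for $v\in L\cup S$ and small $\eta$. By (1) and (4), the observed covariances do not change. The variance of any $X_w$ changes by $\eta\delta_w$, where $\delta_w=\sum_vx_vt_{wv}^2$.

Let $y$ be the first vertex for which $x_y$ is a nonzero polynomial. Then $\delta_y=x_y\not\equiv0$. Observed variances do not change, so $y\in L$. Let $z$ be a neighbour of $y$ in $H$. The squared total effect between them is

$$t^2\left(\frac{\sigma_{zz}+\eta\delta_z}{\sigma_{yy}+\eta\delta_y}\right)^{\pm1},$$

where the path sum $t$ is a nonzero polynomial in $\alpha$. This expression varies with $\eta$ unless $t=0$ or $\delta_z\sigma_{yy}-\delta_y\sigma_{zz}=0$.

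For fixed $\alpha$, the variances $\sigma_{ww}$ are linearly independent linear forms in $\omega$, because the matrix $(t_{wv}^2)$ is triangular with unit diagonal. Since $\delta_y$ and $\delta_z$ depend only on $\alpha$, and $\delta_y\not\equiv0$, the polynomial $\delta_z\sigma_{yy}-\delta_y\sigma_{zz}$ is nonzero. Thus the effect varies for almost every $\theta$.

(ii) Suppose that $v$ has more than $s$ children in $H$. Choose numbers $x_c$, not all zero, with $\sum_{c\in\mathrm{ch}(v)}x_c\boldsymbol t_c=0$. Replace $\alpha_{cv}$ by $\alpha_{cv}+\eta x_c$. This leaves $X_v$ unchanged and amounts to adding $\eta x_cX_v$ to $\epsilon_c$. By (1), each $X_w$ becomes

$$X_w+\eta\Big(\sum_cx_ct_{wc}\Big)X_v,$$

so no observed variable changes. For the first $c$ with $x_c\ne0$, the new squared effect is

$$\tau_{cv}^2=\frac{(t_{cv}+\eta x_c)^2\,\sigma_{vv}}{\mathrm{var}(X_c+\eta x_cX_v)}.$$

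The denominator is always positive. This rational function of $\eta$ has exactly one real zero, so it is not constant on any interval.

(iii) Suppose that $v$ has more than $s+m$ parents in $H$. Write the observed vector as $\boldsymbol O=\boldsymbol\beta X_v+\boldsymbol O^\circ$, where $\boldsymbol O^\circ$ is its value when $X_v$ is set to zero. Neither $\boldsymbol\beta$ nor $\boldsymbol O^\circ$ depends on the equation for $X_v$ or on $\epsilon_v$.

Choose numbers $x_p$ on those parents, not all zero, with $\mathrm{cov}(\sum_px_pX_p,\boldsymbol O^\circ)=0$. For small $\eta$, replace $\alpha_{vp}$ by $\alpha_{vp}+\eta x_p$, and adjust $\omega_v>0$ to preserve $\sigma_{vv}$. Then $\mathrm{cov}(X_v,\boldsymbol O^\circ)$ is also preserved, and hence so is $\mathrm{cov}(\boldsymbol O)$.

For the last $p$ with $x_p\neq0$, the path sum $t_{vp}$ changes by $\eta x_p$. Both $\sigma_{pp}$ and $\sigma_{vv}$ are fixed, so $\tau_{vp}$ varies.

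(iv) Vary only the $e$ coefficients on $H$. The correlations among covariates stay fixed. Let $R$ be the vector of the other $\binom s2+sm$ observed correlations, and let $T$ be the vector of the $e$ total effects in the theorem. Both are real analytic on the connected parameter space.

The Jacobian of $T$ with respect to these $e$ coefficients is the identity when $\alpha=0$ and all $\omega_v=1$. Hence, at almost every $\theta$, it is invertible and the corresponding Jacobian of $R$ has locally constant rank. If (iv) fails, the constant rank theorem gives a curve through $\theta$ on which $R$ is constant and $T$ is not. Rescaling the observed variables along the curve restores their variances without changing $T$. Q.E.D.

The proof of (i) uses only that each vertex of $L$ has a proper ancestor or descendant, observed or not, for which the total effect between the two is finitely identifiable. Thus one unobserved treatment or response requires two surrogates. An unobserved treatment and an unobserved response joined by any directed path require three.

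Next we show that (i) and (ii) are the only restrictions on the number of surrogates.

**THEOREM 2**

For every $s\ge s(H)$, some design with $s$ surrogates and $k$ covariates identifies $H$. Consequently, the least number of surrogates in an extension that identifies $H$ is exactly $s(H)$. □

**PROOF OF THEOREM 2**

Declare every vertex heavy, and give each $Y_i$ its own covariate $Z_i$, with $P_i=\{i\}$. A sink of $H$ points to every $U_a$, so there are exactly $s$ surrogates.

By Lemma 2, almost every $\theta$ satisfies (A) and (B) and has all $\gamma_{ii}\neq0$. Condition (B) gives $\boldsymbol t_i\ne0$, which is (C). By (3), any equivalent $\tilde\theta$ satisfies

$$\tilde\gamma_{ii}\tilde{\boldsymbol t}_i=\gamma_{ii}\boldsymbol t_i\ne0.$$

Lemma 1 now shows that the design identifies $H$. Minimality follows from Theorem 1. Q.E.D.

For example, a complete directed acyclic graph on $k\ge5$ unobserved variables needs exactly $k-1$ surrogates. A directed path on $4950$ unobserved variables needs exactly $100$.

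Theorem 2 spends one covariate on each unobserved variable. Covariates can also be shared, without adding any surrogate.

**THEOREM 3**

For every $s\ge s(H)$, some design with at most $s$ surrogates and at most

$$33\Delta^-+2308\,s+5120\,e/s$$

covariates identifies $H$. In this design, almost every parameter is determined up to rescaling of the unobserved variables. □

**PROOF OF THEOREM 3**

We use three kinds of covariates. The first two leave finitely many candidate parameters up to rescaling, and the third eliminates the false candidates.

*Step 1: heavy vertices.* Put $b=\lfloor s/64\rfloor$. Call $i$ heavy if $d_i>b$, and light otherwise. The number of heavy vertices is

$$h\le \frac{2e}{b+1}\le\frac{128e}{s}.$$

Give each heavy vertex its own covariate and the set $M_i$ of Definition 3. If all vertices are heavy, the proof of Theorem 2 applies. Otherwise $b\ge1$, and hence $b\ge s/128$.

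*Step 2: lines and blocks.* Place the light vertices in distinct cells of at most $\lceil k/b^2\rceil$ square arrays of side $b$. Call each nonempty row or column a *line*. Since $k\le s^2/2$, we have $b\lceil k/b^2\rceil\le65s$. There are thus at most $130s$ lines.

Choose distinct pairs $\pi_i\subseteq[s]$ for $i\in L$. For a light vertex $i$ in cell $(x,y)$ of its array, let $M_i^0$ consist of

- the two elements of $\pi_i$;
- the numbers $x$ and $b+y$;
- each $j$ such that $i$ is the $j$th child of a heavy vertex.

Each $a\in[s]$ belongs to at most $s+65s+h$ of these sets. Let $\mathcal F$ consist of the sets

$$\{i\text{ light}: i\to c\}\quad(c\in L),\qquad\qquad\{i\text{ light}:a\in M_i^0\}\quad(a\in[s]).$$

There are at most $k+s\le s^2$ of them. Apply Lemma 4 to the graph induced on the light vertices, with $D=\Delta^-+h+66s$.

Cut each colour class into *blocks*, adding vertices one at a time and closing a block as soon as its total degree in $H$ exceeds $b$. Blocks from different colourings are counted separately. They have the following properties.

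- Every block $P$ has $\sum_{i\in P}d_i\le2b$ and contains no arrow of $H$.
- Every light vertex lies in exactly three blocks.
- Every member of $\mathcal F$ is matched in the list of blocks.
- There are at most $3(11D+2e/b)\le33D+768e/s$ blocks.

Add one covariate for each block and each line, pointing to its members. The total number of covariates is at most

$$h+33D+768e/s+130s\le33\Delta^-+2308s+5120e/s.$$

*Step 3: the remaining arrows to surrogates.* We create *requests* for further arrows. Each light vertex owns one anchor request. In addition, for each block $P_g$ and each $c\in\mathrm{ch}(P_g)$, there is a request $(g,c)$ owned by $c$.

Let $R_g$ consist of the requests owned by members of $P_g$ and the requests $(g,c)$. These two kinds are disjoint, because a block contains no arrow.

A light vertex $i$ with $\ell_i$ light parents owns at most $1+3\ell_i$ requests, and $|M_i^0|\le4+d_i^--\ell_i$. Since $d_i\ge1$,

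$$|R_g|+\sum_{i\in P_g}|M_i^0|\le\sum_{i\in P_g}(5+3d_i)\le16b.$$

Label the requests by elements of $[s]$ so that, for each block, the labels on $R_g$ are distinct and avoid $\bigcup_{i\in P_g}M_i^0$. A greedy choice succeeds: each request lies in at most four sets $R_g$, so at most $4(16b-1)<s$ labels are forbidden to it.

For light $i$, let $M_i$ be $M_i^0$ together with the labels of the requests owned by $i$. Write $a(i)$ for its anchor label. This completes the design. Every block $P_g$ has two further properties.

- **(P1)** A label owned by $i\in P_g$ belongs to no $M_j$ with $j\in P_g\setminus\{i\}$.
- **(P2)** The labels of the requests $(g,c)$ are distinct and lie outside $\bigcup_{i\in P_g}M_i$.

*Step 4: independence.* Each instance of the following statements holds at some test configuration.

- **(D)** For a block $P_g$, the vectors $\boldsymbol t_c$ $(c\in\mathrm{ch}(P_g))$ and $\boldsymbol u_a$ $(a\in\bigcup_{i\in P_g}M_i)$ are independent. Take $\boldsymbol t_c$ to be the unit vector at the label of $(g,c)$, and use (P2).
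- **(E)** For a block $P_g$, the vectors $\boldsymbol t_i$ $(i\in P_g)$ are independent, and coordinate $a(i)$ of each $\boldsymbol t_i$ is nonzero. Take $\boldsymbol t_i=\boldsymbol u_{a(i)}$.
- **(F)** For the row $P$ and column $Q$ through a light vertex, the vectors $\boldsymbol t_j$ $(j\in P\cup Q)$ are independent. Take $\boldsymbol u_{b+y}$ at each cell $(x,y)$ of $P$, and $\boldsymbol u_x$ at each cell $(x,y)$ of $Q\setminus P$.

Condition (D) implies (A) at the light vertices. Conditions (B), (E) and (F) imply (C). By Lemma 2, conditions (A)–(F) hold for almost every $\theta$. They also hold at a point where $\alpha_{ci}=0$ for all light $i$.

*Step 5: finitely many candidates.* Let the *core* be the design without the line covariates. Its quantities in (3) are among those of the full design, and they depend only on core parameters.

Take the special point of Step 4, with all error variances equal to one. Choose nonzero coefficients $\gamma_{ig}$ such that, for each $F\in\mathcal F$,

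$$\mathrm{rank}\,(\gamma_{ig})_{i\in F,\ g\text{ a block}}=|F|,\tag{5}$$

where $\gamma_{ig}=0$ for $i\notin P_g$. This is possible because a matching of $F$ exhibits a minor that is a nonzero polynomial.

Consider a tangent vector at this point, denoted by dots, along which the core quantities (3) have derivative zero. We show that it is an infinitesimal rescaling of the $Y_i$. After subtracting such a rescaling, we may assume that $\dot\gamma_{ig}=0$ for the own covariate of each heavy $i$, and that $\dot\lambda_{a(i)i}=0$ for each light $i$. The latter is possible because $\lambda_{a(i)i}\neq0$ by (E).

For heavy $i$, equation (3) gives $\dot{\boldsymbol t}_i=0$. For light $i$, we have $\alpha_{ci}=0$, so that

$$\boldsymbol t_i=\boldsymbol\lambda_i,\qquad\dot{\boldsymbol t}_i=\dot{\boldsymbol\lambda}_i+\sum_{c\in\mathrm{ch}(i)}\dot\alpha_{ci}\boldsymbol t_c.$$

For a block $P_g$, the equation $\dot{\boldsymbol r}_g=0$ therefore reads

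$$\sum_{i\in P_g}\big(\dot\gamma_{ig}\boldsymbol\lambda_i+\gamma_{ig}\dot{\boldsymbol\lambda}_i\big)+\sum_{c\in\mathrm{ch}(P_g)}\Big(\sum_{i\in P_g,\ i\to c}\gamma_{ig}\dot\alpha_{ci}\Big)\boldsymbol t_c=0.\tag{6}$$

By (D), the first sum vanishes, and so does the coefficient of each $\boldsymbol t_c$. Fixing $c$ and applying (5) to its light parents gives $\dot\alpha_{ci}=0$ for all light $i$.

Now read the first sum in (6) coordinate by coordinate. By (P1), coordinate $a(i)$ gives $\dot\gamma_{ig}=0$. Each other label $a$ owned by $i$ then gives $\dot\lambda_{ai}=0$. What remains is

$$\sum_{i\in P_g,\ a\in M_i^0}\gamma_{ig}\dot\lambda_{ai}=0\qquad\text{for every block }P_g\text{ and every }a\in[s].$$

By (5), these $\dot\lambda_{ai}$ vanish too.

Thus $\dot{\boldsymbol t}_i=0$ for all $i$. Differentiating (2) and using (A) shows that the coefficients leaving heavy vertices have derivative zero. By (3) and (B), so do all error variances. This proves the claim.

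Every parameter can be rescaled so that $\omega_i=1$ for all $i\in L$, and no nonzero infinitesimal rescaling preserves this normalization. On normalized core parameters, the polynomial map (3) therefore has an injective differential at our point. By Lemma 3, almost every normalized core parameter has only finitely many normalized equivalents.

*Step 6: eliminating false candidates.* Fix such a core parameter, satisfying (A)–(F) and with nonzero coefficients. Conditions (A)–(F) do not involve the coefficients of the line covariates. For each of its finitely many equivalents and each line $P$, put

$$W_P=\mathrm{span}\{\boldsymbol t_i:i\in P\},\qquad\tilde W_P=\mathrm{span}\{\tilde{\boldsymbol t}_i:i\in P\}.$$

This candidate can extend to an equivalent parameter of the full design only if $\boldsymbol r_g\in\tilde W_P$, where $Z_g$ is the covariate of $P$. If $W_P\not\subseteq\tilde W_P$, this confines $(\gamma_{ig})_{i\in P}$ to a proper subspace.

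There are finitely many candidates and lines. Hence, for almost all line coefficients, every equivalent parameter satisfies $W_P\subseteq\tilde W_P$ for all lines. Since $\dim W_P=|P|$, the two spaces are equal and each $\tilde{\boldsymbol t}_i$ $(i\in P)$ is nonzero. For the row $P$ and column $Q$ through a light vertex $i$, condition (F) gives

$$\tilde{\boldsymbol t}_i\in W_P\cap W_Q=\mathrm{span}\{\boldsymbol t_i\}.$$

For heavy $i$, the own covariate shows that $\tilde{\boldsymbol t}_i$ is a nonzero multiple of $\boldsymbol t_i$. By Lemma 1, every equivalent parameter is a rescaling.

The set of parameters for which this conclusion fails is semialgebraic, and hence measurable. By Fubini's theorem, it is null among normalized parameters. It is invariant under rescaling, so it is null in the whole parameter space. Q.E.D.

**COROLLARY 1**

Let $\Delta=\max\{\Delta^+,\Delta^-\}$. If $s<s(H)$, no extension with at most $s$ surrogates identifies $H$. If $s\ge s(H)$, let $n(H,s)$ be the least number of observed variables in an identifying extension with at most $s$ surrogates. Then

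$$\frac13\left(\Delta+\sqrt e+\frac es\right)\le n(H,s)\le C\left(\Delta+\sqrt e+\frac es\right),$$

where $C$ is an absolute constant. □

**PROOF OF COROLLARY 1**

The first assertion is Theorem 1 (i) and (ii). For an identifying extension with $n$ observed variables, (ii) and (iii) give $n\ge\Delta$. Inequality (iv) gives both $sn\ge e$ and $\binom n2\ge e$. This proves the lower bound.

For the upper bound, apply Theorem 3 with

$$s_1=\min\big\{s,\ \max\{s(H),\lceil\sqrt e\,\rceil\}\big\}\ge s(H).$$

Since $k\le2e$, we have $s_1\le\Delta^++4\sqrt e$. Also $e/s_1\le e/s+\sqrt e$. Q.E.D.

As an example, a directed path on $k$ unobserved variables can be identified with the minimum number of surrogates and $O(\sqrt k)$ covariates. For a denser example, let $i\to j$ whenever $0<j-i\le\sqrt k$. The minimum number of surrogates is still about $\sqrt{2k}$, but at that minimum the number of observed variables needed is of order $k$. Allowing $k^{3/4}$ surrogates reduces it to order $k^{3/4}$, and allowing more does not improve the order.

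## 4 CONCLUSION

In standardized linear Gaussian models, $s$ surrogates can identify the total effects in $H$ up to sign, in some diagram, exactly when $H$ has at most $\binom s2$ vertices and out-degrees at most $s$. No number of covariates overcomes either limit. Within these limits, the least number of observed variables has order $\Delta+\sqrt e+e/s$.

We close with three comments. First, several ingredients have earlier counterparts.

- A cause of a single hidden variable reveals the effects of that variable up to scale. This underlies the model of Jöreskog and Goldberger (1975), and is used for graph recovery in arXiv:2612.16087.
- Inequality (ii) parallels the out-degree condition of Hendrickx, Gevers and Bazanella (2019) for dynamical networks.
- Independence of rank-one matrices, as in (B), is a standard tool in overcomplete independent component analysis (see Wang and Seigal, 2024).
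- Pooling variables to obtain a square-root saving appears in the matrix sketching of Dasarathy et al. (2013). There the pooling weights are known and the matrix is sparse. Here the weights are unknown and the covariance matrix of the hidden variables may be dense.

Second, the results concern the best diagram for a given $H$, so a particular diagram that satisfies Theorem 1 may still fail to identify $H$. Inequality (i) uses the convention that effects are measured at variance one. Identifiability is generic, and we make no claim about sample size or efficient estimation.

Third, the number of surrogates is exact, but the constants in Theorem 3 have not been optimized. The exact value of $n(H,s)$ remains open.
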